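# The Price of Uniform Initialization in Sparse Variational Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for sparse variational Gaussian processes select the inducing points adaptively, for example with a determinantal point process. We ask how many more points are needed if a uniformly random subset of the $N$ inputs is used instead. When the inputs are unbounded, such a subset misses the outlying data and has to extrapolate to them. We find how far it can extrapolate, and obtain matching upper and lower bounds on the number $M$ of points at which the KL divergence vanishes. For the squared exponential kernel with Gaussian inputs, the threshold has order $\log^D N$ and an explicit constant. This example is exactly critical: heavier tails in the inputs or the spectrum make the price unbounded. For the rational quadratic kernel with Laplace inputs, polylogarithmically many determinantal points suffice, whereas uniform sampling needs a power of $N$ whose exponent depends on the lengthscale.

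## 1 Introduction

The variational approximation of Titsias [2009] summarizes a Gaussian process (GP) posterior by $M$ inducing points, at a cost of $O(NM^2)$. Burt et al. [2019] proved that $M=O(\log^D N)$ makes the KL divergence to the posterior vanish, for the squared exponential (SE) kernel and Gaussian inputs in $\mathbb R^D$. They draw the inducing points from a k-determinantal point process (k-DPP). This step dominates their running time, and they illustrate its benefit by a comparison with uniform sampling.

How much does this step buy? Existing bounds for uniform sampling scale with the largest leverage score, and in this setting they give nothing below $M=N$. There is a geometric obstacle as well. A uniform subset of polylogarithmic size lies within radius $O(\sqrt{\log\log N})$, while the KL divergence is sensitive to inputs at radius $\sqrt{\log N}$.

Inducing variables are noiseless, however, so an analytic prior lets them extrapolate. We show that $n^D/D!$ random points act like the derivatives of order at most $n$ at the origin. These determine the process out to a radius $\sum_{j\le n}1/a_j$, for an explicit sequence of frequencies $a_j$. The threshold for $M$ comes from comparing this radius with the spread of the data.

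**Main results.** Suppose the spectral density decays like $e^{-(\rho|\omega|)^\beta}$ and the input density like $e^{-(|x|/\tau)^\alpha}$, with $1/\alpha+1/\beta\ge1$. Theorem 1 gives the threshold up to a factor $1+o(1)$ when $\beta>1$. Theorem 2 gives its logarithm to the same accuracy when $\beta\le1$. Two cases are

$$M\sim\frac1{D!}\left(\frac{\log N}{\log(1+\ell^2/2\varsigma^2)}\right)^D\qquad\text{and}\qquad M=N^{\min\{1,\,\pi D\tau/\rho\}+o(1)}.$$

The first is for the SE kernel with lengthscale $\ell$ and inputs $\mathcal N(0,\varsigma^2I)$. The second is for the rational quadratic kernel with scale $\rho$ and Laplace inputs with scale $\tau$. Below the threshold, the KL divergence tends to infinity whatever the outputs are. These thresholds assume exact arithmetic. Theorem 3 shows that any polynomially small jitter makes uniform sampling need polynomially many points.

## 2 Background and notation

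### 2.1 Sparse variational regression

We observe $y_i=f(x_i)+\epsilon_i$ for $i\le N$, with $f\sim\mathcal{GP}(0,k)$, independent noise $\epsilon_i\sim\mathcal N(0,\sigma^2)$, and inputs drawn i.i.d. from a density $p$. Let $\mathbf K$ be the kernel matrix, let $\mathbf Q=\mathbf K_{fu}\mathbf K_{uu}^{-1}\mathbf K_{uf}$ be its Nyström approximation from inducing points $Z$, and let $t=\operatorname{Tr}(\mathbf K-\mathbf Q)$. The KL divergence from the optimal variational approximation to the posterior equals the gap in the evidence lower bound. With $\mathbf K_\sigma=\mathbf K+\sigma^2I$ and $\mathbf Q_\sigma=\mathbf Q+\sigma^2I$, it is given by

$$2\,\mathrm{KL}=\frac t{\sigma^2}-\log\frac{\det\mathbf K_\sigma}{\det\mathbf Q_\sigma}+\mathbf y^\top(\mathbf Q_\sigma^{-1}-\mathbf K_\sigma^{-1})\mathbf y.\tag{1}$$

By exchangeability, *uniform initialization* may be taken to mean $Z=\{x_1,\dots,x_M\}$.

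### 2.2 Kernels and input densities

We take $k(x,x')=\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega$. Its reproducing kernel Hilbert space $\mathcal H$ consists of the real functions $g(x)=\int e^{i\omega\cdot x}\hat g(\omega)\,d\omega$ with $\|g\|^2=\int|\hat g|^2/S<\infty$. We make two assumptions.

**(K)** $S$ is integrable and bounded away from zero on bounded sets, and $-\log S(\omega)\sim(\rho|\omega|)^\beta$ as $|\omega|\to\infty$.

**(P)** For each $\xi>0$ there is $C$ such that $p(x)\le Ce^{-(1-\xi)(|x|/\tau)^\alpha}$ everywhere, and $p(x)\ge C^{-1}e^{-(1+\xi)(|x|/\tau)^\alpha}$ within distance $1$ of the ray $\{ue_1:u\ge0\}$.

The SE kernel has $\beta=2$ and $\rho=\ell/\sqrt2$. The rational quadratic kernel $(1+|x-x'|^2/\rho^2)^{-c}$ has $\beta=1$ for every $c>0$. Assumption (P) allows anisotropic inputs, with $e_1$ a direction of heaviest tail. Put

$$R_N=\tau(\log N)^{1/\alpha}.$$

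For each $\xi>0$, all $N$ inputs lie within radius $(1+\xi)R_N$ with high probability (w.h.p.), meaning with probability tending to one.

For $\beta\ge1$ we write $\theta=1-1/\beta$, and for $\beta>1$ we write $q=1/\theta$. Constants $c,C>0$ may depend on all fixed parameters and may change between occurrences.

### 2.3 Success and failure

A sequence $M=M(N)$ *succeeds* if $\mathrm{KL}\to0$ in probability when $\mathbf y$ is drawn from the model. It *fails* if $\inf_{\mathbf y}\mathrm{KL}\to\infty$ in probability. Adding inducing points cannot increase the KL divergence, so it is enough to treat the extreme value of $M$ in each claim below. The conditional variance of $f(x)$ given $f(Z)$ is

$$v(x)=\sup\{g(x)^2:\ \|g\|\le1,\ g|_Z=0\},$$

and $t=\sum_iv(x_i)$.

**Lemma 1.** *If $t\to0$ in probability, then $M$ succeeds. If there are $g\in\mathcal H$ vanishing on $Z$ with $\sum_ig(x_i)^2/\|g\|^2\to\infty$ in probability, then $M$ fails.*

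This is essentially contained in Burt et al. [2019, 2020]. Appendix A gives the argument.

## 3 Extrapolation from derivatives: an idealized case

We first work on the line and replace the inducing points by derivatives at the origin. Let $G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$. Fix $\beta\ge1$ and $a>0$, and define

$$a_j=aj^{1/\beta},\qquad V_m(\zeta)=\sum_{j\le m}G(\zeta/a_j),\qquad\Lambda_m(s)=V_m(is)=\sum_{j\le m}\operatorname{arsinh}(s/a_j).$$

On the real line $V_m$ increases to a limit $V$, and $V_m=V$ on $[-a_m,a_m]$. Comparing the sum with an integral gives

$$V(\omega)=c_\beta(|\omega|/a)^\beta+O(\log(2+|\omega|)),\qquad c_\beta=\int_0^1\frac{u^{\beta-1}}{\sqrt{1-u^2}}\,du.$$

Thus $2V\sim-\log S$ exactly when $a$ equals

$$a_*=(2c_\beta)^{1/\beta}/\rho.$$

This is $2/\ell$ for the SE kernel and $\pi/\rho$ when $\beta=1$. Upper bounds will use $a$ slightly above $a_*$, and lower bounds will use $a$ slightly below it.

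For $\beta>1$, put $\Phi(y)=\int_0^1\operatorname{arsinh}(yu^{-1/\beta})\,du$. This function is strictly concave, with $\Phi'(0)=q$. At $s=am^{1/\beta}y$, Riemann sums give

$$\Lambda_m(s)=(\Phi(y)+o(1))\,m,\qquad\Lambda_m'(s)=(\Phi'(y)+o(1))\,m^\theta/a.\tag{2}$$

The first relation holds for fixed $y$, and the second holds uniformly in $y\ge0$.

**Lemma 2.** *Let $g(u)=\int e^{i\omega u}\hat g(d\omega)$ for a complex measure $\hat g$ with $B=\int e^V\,d|\hat g|<\infty$. For $m\ge3$, $1\le s\le m$ and $u\ge0$,*

$$|g(u)|\le e^{a_mu}\sum_{i<m}\frac{|g^{(i)}(0)|}{i!}u^i+Bm^Ce^{su-\Lambda_m(s)}.$$

So $m$ derivatives control $g$ out to about $\Lambda_m'(0)=\sum_{j\le m}1/a_j$. The next lemma shows that both this radius and the rate of decay inside it are attained.

**Lemma 3.** *Let $\beta>1$. There are entire functions $f_m$, real on $\mathbb R$, with the following properties.*

1. *$|f_m(\zeta)|\le\int e^{|\omega\operatorname{Im}\zeta|-V(\omega)}d\omega$.*
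2. *$|f_m(u)|\le(C|u|m^{-\theta})^{m-1}$ for real $u$.*
3. *Let $s=am^{1/\beta}y_m$, where $y_m\to y\in[0,\infty)$ and $my_m/\log^2m\to\infty$. Then there is $u_m=(\Phi'(y)+o(1))m^\theta/a$ such that $|f_m(u)|\ge m^{-C}e^{su_m-\Lambda_m(s)}$ whenever $|u-u_m|\le m^{-C}$.*

Both lemmas are proved in Appendix B.

## 4 Bounds for uniformly sampled inducing points

### 4.1 The thresholds

For $\beta>1$ define

$$\kappa(a)=\max_{y>0}\ \min_{z\ge0}\Big[2\Phi(y)-2yz+\Big(\frac z{a\tau}\Big)^q\Big]=\max_{y>0}\Big[2\Phi(y)-(q-1)\Big(\frac{2a\tau y}q\Big)^\beta\Big].\tag{3}$$

This is positive and continuous in $a$. The maximizer $y$ is unique, and the first-order condition shows that the corresponding minimizer is $z=\Phi'(y)$.

**Theorem 1.** *Assume (K) and (P), with $\beta>1$ and $\alpha\le q$. Put*

$$n_*=\begin{cases}(a_*R_N/q)^q,&\alpha<q,\\ \log N/\kappa(a_*),&\alpha=q.\end{cases}$$

*For every $\eta\in(0,1)$, uniform initialization succeeds if $M\ge(1+\eta)n_*^D/D!$ and fails if $M\le(1-\eta)n_*^D/D!$.*

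**Theorem 2.** *Assume (K) and (P) with $\beta=1$, and put $E_N=\min\{\log N,\ \pi DR_N/\rho\}$. For every $\eta\in(0,1)$, uniform initialization succeeds if $M\ge\min\{N,e^{(1+\eta)E_N}\}$ and fails if $M\le e^{(1-\eta)E_N}$.*

*If (K) is replaced by $S(\omega)\ge ce^{-C|\omega|^\beta}$ for some $\beta<1$, the same holds with $E_N=\log N$. This includes every Matérn kernel.*

### 4.2 Random points and polynomials

Let $\Pi_n$ be the real polynomials of degree at most $n$ on $\mathbb R^D$. Its dimension satisfies $d_n>n^D/D!$ and $d_n\sim n^D/D!$. Write $|P|_1$ for the sum of the absolute values of the coefficients of $P$.

Brudnyi and Ganzburg [1973] proved that $\sup_K|P|\le(4D|K|/|E|)^n\sup_E|P|$ for $P\in\Pi_n$, a convex body $K$ and a measurable set $E\subset K$. Expansion in Chebyshev polynomials gives $|P|_1\le C^n\sup_{[-1,1]^D}|P|$. Together these imply, for $n\ge1$ and nonzero $P\in\Pi_n$,

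$$\big|\{w\in[-1,1]^D:|P(w)|\le\delta^n|P|_1\}\big|\le C\delta.\tag{4}$$

The next three lemmas are proved in Appendix C. The first treats more points than dimensions, and the second treats fewer.

**Lemma 4.** *Draw at least $(1+\xi)d_n$ i.i.d. points $w_i$ from a density on $[-1,1]^D$ bounded by $B$. W.h.p. as $n\to\infty$, every $P\in\Pi_n$ satisfies $|P|_1\le C_1^n\max_i|P(w_i)|$, where $C_1$ depends only on $D$, $B$ and $\xi$.*

**Lemma 5.** *Fix a measurable set $A\subset\mathbb R^D$ and $1\le n\le L$. Let $Z'$ consist of at most $L$ i.i.d. draws from $p$. The following holds with probability at least $1-C/L$. If $Z'\subset[-L,L]^D$ and $|Z'\cap A|\le d_n$, then there are entire functions $L_z$, real on $\mathbb R^D$, with*

$$L_z(z')=\delta_{zz'}\quad(z,z'\in Z'\cap A),\qquad|L_z(\zeta)|\le L^{(D+2)n}e^{|\operatorname{Im}\zeta|}.$$

Fix a real function $\varphi$ with $\varphi(0)=1$ whose Fourier transform is smooth and supported in the unit ball. For $\beta>1$, define $\gamma_*$ by $\gamma_*r^q=\sup_{w\ge0}[rw-(\rho w)^\beta/2]$.

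**Lemma 6.** *Let $F$ be real on $\mathbb R^D$. Then $\|F\varphi(\cdot-x_0)\|\le CB$, uniformly in $x_0$, in each of the following cases:*

- *$\beta>1$, and $F$ is entire with $|F(\zeta)|\le Be^{\gamma|\operatorname{Im}\zeta|^q}$ for a fixed $\gamma<\gamma_*$;*
- *$\beta=1$, and $F$ is holomorphic and bounded by $B$ on $|\operatorname{Im}\zeta|\le\rho'/2$ for a fixed $\rho'>\rho$.*

*Moreover, for every $q>1$ the function $T(w)=1-\cos^{2\lceil q\rceil}(w/2)$ satisfies $|T(w)|\le e^{C|\operatorname{Im}w|^q}$ on $\mathbb C$.*

### 4.3 Proof of the upper bounds

Let $\|g\|\le1$ and $g|_Z=0$. Since $\int|\omega|^{2j}S\le(Cj^{1/\beta})^{2j}$, the Taylor polynomial of $g$ of degree $n$ at the origin has error at most $(C|x|n^{-\theta})^{n+1}$.

Suppose the cube $[-b,b]^D$ contains at least $(1+\xi)d_n$ inducing points. Conditionally on their indices these are i.i.d., so we can rescale and apply Lemma 4 to the Taylor polynomial. Write $g_e(u)=g(ue)$ for a unit vector $e$. W.h.p., simultaneously for all $g$ and $e$,

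$$\sum_{i\le n}\frac{|g_e^{(i)}(0)|}{i!}b^i\le C_1^n(Cbn^{-\theta})^{n+1},\tag{5}$$

where $C$ does not depend on $b$. For $a>a_*$, Lemma 2 applies to $g_e$ with $B^2\le\int e^{2V(|\omega|)}S(\omega)d\omega<\infty$, by Cauchy–Schwarz.

**Theorem 1.** Take $m=\lceil(1+\xi)n_*\rceil$ and $n=\lceil(1+\xi)m\rceil$. If $\xi$ is small and $b\ge1$ is large, the cube contains enough points w.h.p. For $u\le2R_N=O(m^\theta)$, (5) bounds the first term of Lemma 2 by $C^mm^{\theta m}n^{-\theta n}\le m^{-cm}$. Hence, w.h.p.,

$$v(x)\le m^{-cm}+m^Ce^{2s|x|-2\Lambda_m(s)}\qquad(|x|\le2R_N,\ 1\le s\le m).\tag{6}$$

Suppose $\alpha<q$, and take $a$ close enough to $a_*$. W.h.p. every input then satisfies $|x_i|\le(1-c)qm^\theta/a$. Choose a fixed $y>0$ with $\Phi(y)>(1-c)qy$, and put $s=am^{1/\beta}y$. By (2) and (6), $t\le Ne^{-c'm}$. This tends to zero because $m/\log N\to\infty$.

Suppose $\alpha=q$. Choose $a>a_*$ with $m\kappa(a)\ge(1+\xi/2)\log N$, and put $s=am^{1/\beta}y$ for the maximizer $y$ in (3). Writing $|x|=zm^\theta/a$, we obtain from (2), (3), (6) and (P) that

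$$v(x)p(x)\le e^{-m(\kappa(a)-o(1))}\qquad\text{uniformly on }|x|\le2R_N.$$

The inputs outside $Z$ are independent of $Z$, and $v$ vanishes on $Z$. Conditionally on any $Z$ satisfying (6), the expected contribution of this ball to $t$ is therefore at most $N^{-\xi/2+o(1)}$. W.h.p. the ball contains every input, so $t\to0$ in probability.

**Theorem 2.** If $M=N$ then $t=0$. Otherwise $\beta=1$ and $M\ge e^{(1+\eta)Da_*R_N}$. Put

$$a=(1+\xi)a_*,\qquad m=\lceil e^{(1+2\xi)aR_N}\rceil,\qquad n=\lceil m^{1+\xi}\rceil,$$

with $\xi$ so small that $d_n=o(M)$. Since $p$ is bounded above and below near the origin, $C_1$ in (5) can be taken independent of small $b$. Fix $b$ so small that the right side of (5) is at most $e^{-n}$.

For $u\le(1+\xi)R_N=O(\log m)$, the first term of Lemma 2 is at most $e^{amu}(1+u/b)^me^{-n}\le e^{-n/2}$. For $s=\log^2N$,

$$\Lambda_m(s)\ge\sum_{j\le m}\frac s{aj+s}\ge\frac sa\big(\log m-O(\log s)\big),$$

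so the second term is at most $N^Ce^{-s}$. Both terms are smaller than every power of $N$. Hence $t\to0$ in probability. ∎

### 4.4 Proof of the lower bound in Theorem 1

The function $f_m$ is extremely small on $Z$. We must make it exactly zero there without losing the leading constant. Interpolation does this cheaply at most points of $Z$, and a multiplier handles the rest.

Take $M=\lfloor(1-\eta)n_*^D/D!\rfloor$, $n=\lceil(D!M)^{1/D}\rceil$ and $m=\lceil(1+\xi)n\rceil$, with $\xi$ so small that $m\le(1-\xi)n_*$. Then $m\asymp n\asymp(\log N)^{q/\alpha}$, and w.h.p. $Z$ lies within radius $n^{o(1)}$.

**Step 1: choosing the target.** Take $a<a_*$ close to $a_*$ and apply Lemma 3(3). If $\alpha=q$, let $y_m$ be the maximizer in (3). If $\alpha<q$, let $y_m=(\log m)^3/m$. Let $U$ be the ball of radius $m^{-C}$ about $u_me_1$, with $C\ge1$ large. On $U$ we have

$$|f_m(x\cdot e_1)|\ge\chi:=m^{-C}e^{su_m-\Lambda_m(s)}.$$

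We claim that

$$N\chi^2\int_Up\ \ge\ N^c.\tag{7}$$

If $\alpha=q$, the left side is at least $N^{1-o(1)}e^{-m\kappa(a)}$ by (2), (3) and (P), and $m\kappa(a)\le(1-\xi/2)\log N$. If $\alpha<q$, then $u_m\le(1-c)R_N$, and $\Lambda_m(s)\le s\Lambda_m'(0)=O(\log^3m)$ gives $\chi\ge N^{-o(1)}$. This proves (7) in both cases.

Lemma 3(1) shows that $\chi$ is bounded. So the expected number of inputs in the deterministic ball $U$ diverges, and w.h.p. $U$ contains at least half that number.

**Step 2: separating the points.** Split $Z$ by index into $J$ groups $Z_i$ of nearly equal size, where $J$ is a large constant. Apply Lemma 5 to each group with $A=\mathbb R^D$, $L=n^D$ and degree $\lceil(2/J)^{1/D}n\rceil$. For $J$ large enough, w.h.p. this gives Lagrange functions $L_{i,z}$ for $Z_i$ with

$$|L_{i,z}(\zeta)|\le n^{\theta\xi n/2}e^{|\operatorname{Im}\zeta|}.$$

Since $d_n>M$, we can choose $P_i\in\Pi_n$ with $|P_i|_1=1$, depending only on $Z\setminus Z_i$, such that

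$$F_i(\zeta)=P_i\big(n^\theta\sin(\zeta/n^\theta)\big)$$

vanishes on $Z\setminus Z_i$. Here the sine acts coordinatewise. We have $|F_i(\zeta)|\le n^{\theta n}\exp(n^{1/\beta}|\operatorname{Im}\zeta|)$.

Let $A_i=\{x:|F_i(x)|\le(\log n)^{-n}\}$. Call the points of $Z_i\cap A_i$ *bad* and the other points of $Z_i$ *good*. Fix $b\ge1$. For large $n$, the map $x\mapsto n^\theta\sin(x/n^\theta)$ sends $[-b,b]^D$ injectively into itself with Jacobian at least $1/2$. By (4),

$$\int_{A_i}p\le\int_{\mathbb R^D\setminus[-b,b]^D}p+\frac{Cb^D}{\log n}.$$

As $b$ is arbitrary, the left side is $o(1)$ uniformly in $P_i$. The group $Z_i$ is independent of $A_i$. By Markov's inequality, there is a deterministic $1\le n'=o(n)$ such that w.h.p. each group has at most $d_{n'}$ bad points.

**Step 3: removing the bad points.** Conditionally on $Z\setminus Z_i$, apply Lemma 5 to $Z_i$ with $A=A_i$, $L=n^D$ and degree $n'$. Call the resulting functions $L'_{i,z}$. With $\nu=C_2n'$ for a large integer $C_2$, set

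$$h(\zeta)=T(\pi\zeta_1/u_m)^\nu,\qquad H_i=h-\sum_{z\in Z_i\cap A_i}h(z)L'_{i,z}.$$

Since $T(w)=O(w^2)$ and $u_m\asymp n^\theta$, we have $|h|\le n^{-\theta\nu}$ on $Z$. For large $C_2$, the sum is therefore at most $n^{-1}e^{|\operatorname{Im}\zeta|}$ in modulus. Also $\nu/u_m^q\to0$, so Lemma 6 gives

$$|H_i(\zeta)|\le2\exp\big(|\operatorname{Im}\zeta|+o(1)|\operatorname{Im}\zeta|^q\big).$$

The function $H_i$ vanishes at the bad points of $Z_i$. It tends to $1$ uniformly on $U$, because $T(\pi+w)=1-O(w^2)$. Define

$$g_0(x)=\varphi(x-u_me_1)\,f_m(x\cdot e_1)\prod_{i\le J}H_i(x).$$

Because $a<a_*$, Lemma 3(1) gives $|f_m(\zeta)|\le Ce^{\gamma|\operatorname{Im}\zeta|^q}$ for a fixed $\gamma<\gamma_*$. Hence $\|g_0\|\le C$ by Lemma 6. Moreover $|g_0|\ge\chi/2$ on $U$, and $g_0$ vanishes at every bad point. By Lemma 3(2), $|g_0|\le n^{-(\theta-o(1))m}$ on all of $Z$.

**Step 4: removing the good points.** For a good point $z\in Z_i$, put

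$$\psi_z=\varphi(\cdot-z)\,F_i\,L_{i,z}/F_i(z).$$

This equals $1$ at $z$ and vanishes on the rest of $Z$. Young's inequality gives $(n^{1/\beta}+1)r\le Cn+\gamma r^q$, so Lemma 6 yields

$$\|\psi_z\|\le(C\log n)^n\,n^{\theta n+\theta\xi n/2}.$$

The function $g=g_0-\sum_{z\text{ good}}g_0(z)\psi_z$ vanishes on $Z$. Since $m\ge(1+\xi)n$, we have $\|g-g_0\|\le n^{-\theta\xi n/3}$. This is smaller than every power of $N$, whereas $\chi\ge N^{-1/2}$ by (7). Thus $\|g\|\le C$ and $|g|\ge\chi/4$ on $U$. Step 1 and Lemma 1 complete the proof. ∎

### 4.5 Proof of the lower bounds in Theorem 2

Take $M=\lfloor e^{(1-\eta)E_N}\rfloor$. For small $\xi>0$ put $u_*=(1-\xi)R_N$ and $R'=(1+\xi)\tau(\log M)^{1/\alpha}$, so that $R'\le(1-c)u_*$. W.h.p. $Z$ lies within radius $R'$, and a ball of any fixed radius about $u_*e_1$ contains at least $N^c$ inputs. It is enough to find $g$ of bounded norm that vanishes on $Z$ and is bounded away from zero on such a ball.

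For $\beta<1$, there are nonzero compactly supported functions whose Fourier transforms are $O(e^{-|\omega|^{(1+\beta)/2}})$, namely Gevrey bump functions. They belong to $\mathcal H$, and a translate of one of them serves as $g$.

For $\beta=1$, put $\rho'=(1+\xi)\rho$ and consider the slabs $A_j=\{j\le x\cdot e_1<j+1\}$ for integers $|j|\le R'+1$. By (P) and Markov's inequality, w.h.p. every $A_j$ contains at most

$$M_j=\big\lceil(\log N)^CMe^{-(1-\xi)(|j|/\tau)^\alpha}\big\rceil$$

points of $Z$. Put $n_j=\lceil(D!M_j)^{1/D}\rceil$, $\nu_j=n_j\lceil\log^2N\rceil$ and

$$h_j(\zeta)=\tanh^{\nu_j}\frac{\pi(\zeta_1-j)}{2\rho'},\qquad H_j=h_j-\sum_{z\in Z\cap A_j}h_j(z)L_z,$$

where $L_z$ comes from Lemma 5 with $A=A_j$, $L=N$ and degree $n_j$.

We have $|h_j|\le1$ on the tube $|\operatorname{Im}\zeta|\le\rho'/2$, and $|h_j|\le e^{-c\nu_j}$ on $A_j$. Hence $|H_j-h_j|\le1/N$ on the tube. So $F=\prod_jH_j$ is bounded by $2$ there and vanishes on $Z$. Within distance $1$ of $u_*e_1$,

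$$|1-F|\le o(1)+C\sum_j\nu_je^{-\pi(u_*-j)/\rho'}\le o(1)+(\log N)^C\exp\Big(\max_{0\le u\le R'}W(u)-\frac{\pi u_*}{\rho'}\Big),$$

where

$$W(u)=\frac1D\big(\log M-(1-\xi)(u/\tau)^\alpha\big)_++\frac{\pi u}{\rho'}.$$

If $\alpha>1$, then $R'=o(R_N)$, so $\max W\le W(0)+o(R_N)$. If $\alpha\le1$, then $W$ is convex and attains its maximum at an endpoint. In both cases,

$$\max W\le\big(\max\{1-\eta,(1-\eta)^{1/\alpha}\}+O(\xi)+o(1)\big)\,\pi R_N/\rho.$$

For small $\xi$ this shows that $F\to1$ on the ball. By Lemma 6, $g=F\varphi(\cdot-u_*e_1)$ has the required properties. ∎

## 5 Consequences of Theorem 1 and Theorem 2

### 5.1 Comparison with determinantal initialization

The results of this section are proved in Appendix D. Our benchmark follows directly from Burt et al. [2019].

**Proposition 1.** *Assume (K) and (P) with $1/\alpha+1/\beta\ge1$. Then k-DPP initialization succeeds with $M=O\big((\log N)^{D(1/\alpha+1/\beta)}\big)$.*

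For $\beta>1$, uniform initialization needs order $(\log N)^{Dq/\alpha}$. The two exponents agree when $1/\alpha+1/\beta=1$. When $1/\alpha+1/\beta>1$, the uniform exponent is strictly larger. The SE kernel with Gaussian inputs lies on the boundary, where we can compare constants.

**Corollary 1.** *Take the SE kernel with lengthscales $\ell_i$ and independent input coordinates $\mathcal N(0,\varsigma_i^2)$. Put $r_i=\ell_i^2/2\varsigma_i^2$ and*

$$M_{\rm unif}=\frac{(\log N)^D}{D!\,[\min_i\log(1+r_i)]^D},\qquad M_{\rm DPP}=\frac{(\log N)^D}{D!\prod_i\operatorname{arcosh}(1+r_i)}.$$

*The threshold for uniform initialization is $(1+o(1))M_{\rm unif}$. The k-DPP succeeds with $(1+\eta)M_{\rm DPP}$ points for every $\eta>0$.*

For short lengthscales, the isotropic ratio $M_{\rm unif}/M_{\rm DPP}$ is about $(2\varsigma/\ell)^D$. At $\varsigma=5\ell$, this is a factor of about ten per dimension. In the anisotropic case, uniform sampling pays for the hardest coordinate in every dimension. Long lengthscales in the other coordinates do not reduce its leading term.

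**Table 1.** Numbers of inducing points. Gaussian inputs are $\mathcal N(0,\varsigma^2I)$. Laplace inputs have independent coordinates of scale $\tau$.

| Kernel | Inputs | Uniform (threshold) | k-DPP (sufficient) |
|---|---|---|---|
| SE | Gaussian | $M_{\rm unif}$ | $(1+\eta)M_{\rm DPP}$ |
| SE | Laplace | $(\tau\ell^{-1}\log N)^{2D}/D!$ | $O(\log^{3D/2}N)$ |
| Rational quadratic | Gaussian | $\exp\big((1+o(1))\pi D\varsigma\sqrt{2\log N}/\rho\big)$ | $O(\log^{3D/2}N)$ |
| Rational quadratic | Laplace | $N^{\min\{1,\pi D\tau/\rho\}+o(1)}$ | $O(\log^{2D}N)$ |

### 5.2 The effect of jitter

Implementations usually replace $\mathbf K_{uu}$ by $\mathbf K_{uu}+\varepsilon I$. We continue to measure quality by the gap (1).

**Theorem 3.** *Assume (K) and (P) with $1/\alpha+1/\beta\ge1$, and let $\varepsilon=N^{-A}$ for a fixed $A>1$. The k-DPP bounds above remain valid. Uniform initialization fails for $M\le N^c$, for some $c>0$ depending on $A$. If $1/\alpha+1/\beta>1$, it fails for $M\le N^{1-\eta}$, for every $\eta>0$.*

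With jitter, the separation is therefore exponential even for the SE kernel with Gaussian inputs.

## 6 Related work

Burt et al. [2020] extend the analysis of Burt et al. [2019] to ridge leverage score sampling. They also prove spectral lower bounds, which hold for all inducing variables and so cannot distinguish between initializations. Bach [2013], Gittens and Mahoney [2013] and Rudi et al. [2015] analyze uniform Nyström sampling through coherence or maximal leverage. For our kernels and unbounded inputs, the maximal leverage at ridge parameter $\lambda$ is $k(0,0)/\lambda$. Their bounds are therefore uninformative at the scale $\lambda\lesssim1/N$ relevant here.

It is known that analytic kernels extrapolate. Yarotsky [2013] and Karvonen and Oates [2026] show that the conditional variance can tend to zero far from the design. Karvonen [2022] shows that, for the SE kernel on $[-1,1]$, any design is optimal up to an exponential factor. The link between clustered points and derivatives also underlies the flat limit [Barthelmé and Usevich, 2021]. Our problem requires the exact rate on a growing region, for random designs in any dimension.

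The $a_j$ are Mhaskar–Rakhmanov–Saff numbers. Building potentials from arcsine laws, and discretizing them, are standard techniques [Saff and Totik, 1997]. Batenkov et al. [2019] use weighted potential theory for extrapolation from noisy data. The loss of accuracy along a strip, which lies behind Theorem 2, is described by Trefethen [2020]. A front travelling according to $\sum_j1/a_j$ appears in the physics of operator growth [Parker et al., 2019]. The counting argument in Lemma 4 is that of scenario optimization [Calafiore and Campi, 2006]. We know of no earlier thresholds of the kind in Theorems 1 and 2.

## 7 Conclusion

Uniformly sampled inducing points reach the tails of the data by analytic continuation, and the distance they reach determines how many are needed. In exact arithmetic, the SE kernel with Gaussian inputs keeps the order $\log^DN$. Heavier tails, rougher kernels or jitter each make the advantage of determinantal initialization unbounded.

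The results are asymptotic, with $D$ and the hyperparameters fixed, and we have not treated $1/\alpha+1/\beta<1$. The lower bounds use the independence of the inducing points, so the corresponding question for k-means initialization remains open.

## A Proof of Lemma 1

Put $\widetilde{\mathbf K}=\mathbf K-\mathbf Q\succeq0$. Under the model, the quadratic term in (1) has mean $\operatorname{Tr}(\mathbf Q_\sigma^{-1}\widetilde{\mathbf K})\le t/\sigma^2$. The determinant ratio is at least $1$. Hence $\mathbb E_{\mathbf y}\mathrm{KL}\le t/\sigma^2$, which proves the first claim.

For every $\mathbf y$, the quadratic term is nonnegative and the determinant ratio is at most $\det(I+\widetilde{\mathbf K}/\sigma^2)$. So $2\,\mathrm{KL}\ge r-\log(1+r)$, where $r=\lambda_{\max}(\widetilde{\mathbf K})/\sigma^2$.

The matrix $\widetilde{\mathbf K}$ is the Gram matrix of the projections of the $k(\cdot,x_i)$ onto $\{g:g|_Z=0\}$. Projecting further onto a single such $g$ gives $\lambda_{\max}(\widetilde{\mathbf K})\ge\sum_ig(x_i)^2/\|g\|^2$. ∎

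## B Extrapolation bounds

The level sets of $G$ are ellipses, so $G(\omega\pm is)\ge G(is)$. Also $e^{-G(\zeta)}\le1/|\zeta|$. Using the second inequality for $j\le3$ and the first for $j>3$ gives

$$\int_{\mathbb R}(1+|\omega|)e^{-V_m(\omega\pm is)}d\omega\le m^Ce^{-\Lambda_m(s)}\qquad(m\ge3,\ 1/m\le s\le m).\tag{8}$$

### B.1 Proof of Lemma 2

We have $V_m(\zeta)=v_m+\int\log|\zeta-\omega|\,\mu_m(d\omega)$, where $v_m$ is a constant and $\mu_m$ is the sum of the arcsine laws on $[-a_j,a_j]$ for $j\le m$. Choose $\omega_j\in[-a_m,a_m]$ with $\mu_m(-\infty,\omega_j]=j$, and set

$$P(\zeta)=e^{v_m}\prod_{j\le m}(\zeta-\omega_j).$$

The distribution functions of $\mu_m$ and $\sum_j\delta_{\omega_j}$ differ by at most $1$. Integration by parts therefore gives

$$\big|\log|P(\zeta)|-V_m(\zeta)\big|\le2\log(1+2a_m/|\operatorname{Im}\zeta|).\tag{9}$$

The function $G$ is Hölder continuous with exponent $1/2$. For real $\omega$ it follows that $|P(\omega)|\le|P(\omega+im^{-2})|\le m^Ce^{V(\omega)}$.

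Let $I$ be the polynomial of degree less than $m$ that interpolates $\omega\mapsto e^{i\omega u}$ at the $\omega_j$. Since $u\ge0$, the contour in Hermite's remainder formula can be opened upwards, giving

$$e^{i\omega u}-I(\omega)=\frac{P(\omega)}{2\pi i}\int_{\operatorname{Im}\zeta=-s}\frac{e^{i\zeta u}}{P(\zeta)(\zeta-\omega)}\,d\zeta.$$

By (8) and (9), this is at most $m^Ce^{V(\omega)+su-\Lambda_m(s)}$ in modulus. Integrating against $\hat g$ gives the second term of the lemma.

In Newton's form, $I(\omega)=\sum_{j<m}b_j\prod_{l\le j}(\omega-\omega_l)$, and the divided differences satisfy $|b_j|\le u^j/j!$. Hence

$$\Big|\int I\,d\hat g\Big|\le\sum_{j<m}\frac{u^j}{j!}\sum_{i\le j}\binom jia_m^{j-i}|g^{(i)}(0)|,$$

which is at most the first term. ∎

### B.2 Proof of Lemma 3

Let

$$F(w)=\prod_{j\le m}\frac{a_j}{w+\sqrt{w^2+a_j^2}},\qquad f_m(\zeta)=\frac1{2\pi i}\oint e^{w\zeta}F(w)\,dw.$$

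Each square root is asymptotic to $w$ at infinity, and the contour encloses the slit $i[-a_m,a_m]$. Off the slit, $F$ is holomorphic and $|F(w)|=e^{-V_m(iw)}$. Since $F(\bar w)=\overline{F(w)}$, the function $f_m$ is real on $\mathbb R$.

Collapsing the contour onto the slit shows that $\hat f_m$ is supported in $[-a_m,a_m]$ and bounded by $e^{-V}$. This proves property 1. Since $F(w)=O(|w|^{-m})$ at infinity, the derivatives of $f_m$ of order at most $m-2$ vanish at $0$. Also $|f_m^{(m-1)}|\le Ca_m^{m-1}$ on $\mathbb R$. Taylor's theorem gives property 2.

For $u\ge0$, open the contour to the line $\operatorname{Re}w=s'$. By (8),

$$|f_m(u)|+|f_m'(u)|\le m^Ce^{s'u-\Lambda_m(s')}\qquad(1/m\le s'\le m).\tag{10}$$

Cauchy's formula gives $\int_0^\infty e^{-su}f_m(u)\,du=F(s)=e^{-\Lambda_m(s)}$. So $\phi(u)=f_m(u)e^{-su+\Lambda_m(s)}$ has integral $1$ over $[0,\infty)$, and $|\phi'|\le m^C$ there.

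Now apply (10) at $s'=s(1\pm1/\log m)$ to obtain

$$|\phi(u)|\le m^C\exp\Big(\pm\frac s{\log m}(u-u_\pm)\Big).$$

Here $u_\pm$ are difference quotients of $\Lambda_m$, and both equal $(\Phi'(y)+o(1))m^\theta/a$ by (2). By hypothesis $sm^\theta/\log^2m\to\infty$. Hence the integral of $|\phi|$ outside an interval $(\Phi'(y)\pm o(1))m^\theta/a$ tends to zero. Some $u_m$ in this interval therefore has $\phi(u_m)\ge1/m$. The bound on $\phi'$ gives property 3. ∎

## C Random interpolation and multipliers

### C.1 Proof of Lemma 4

Let there be $l\ge(1+\xi)d_n$ points. Almost surely, any $d_n$ of them are unisolvent for $\Pi_n$. So the set $\{P:\max_i|P(w_i)|\le1\}$ is a bounded polytope, and $|P|_1$ is maximized at a vertex. A vertex is determined by $d_n$ equations $P(w_i)=\pm1$, and there are at most $4^l$ choices of indices and signs.

Fix one choice. The resulting $P$ is independent of the other $l-d_n$ points. If $|P|_1>\delta^{-n}$, then by (4) each of those points satisfies $|P(w_i)|\le1$ with probability at most $CB\delta$. So the probability that some vertex has $|P|_1>\delta^{-n}$ is at most $4^l(CB\delta)^{l\xi/(1+\xi)}$. For small fixed $\delta$ this is at most $2^{-l}$. Take $C_1=1/\delta$. ∎

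### C.2 Proof of Lemma 5

Write $Z'=\{z_i\}$ and $w_i=\sin(z_i/L)$, coordinatewise. For each $i$, choose $P_i\in\Pi_n$ with $|P_i|_1=1$ as a measurable function of the other points. Whenever fewer than $d_n$ of the other points lie in $A$, choose $P_i$ to vanish at their images.

Restricted to the event $z_i\in[-L,L]^D$, the law of $w_i$ has density at most $CL^D$. By (4), the probability that this event occurs and $|P_i(w_i)|\le L^{-(D+2)n}$ is at most $CL^{-2}$. Take a union bound over $i$, and set

$$L_{z_i}(\zeta)=P_i(\sin(\zeta/L))/P_i(w_i).$$

The growth bound follows from $|\sin w|\le e^{|\operatorname{Im}w|}$ and $n\le L$. ∎

### C.3 Proof of Lemma 6

We have $|\varphi(\zeta)|\le C(1+|\zeta|)^{-D-1}e^{|\operatorname{Im}\zeta|}$. Shifting the Fourier integral of $g=F\varphi(\cdot-x_0)$ by $-ir\omega/|\omega|$ gives

$$|\hat g(\omega)|\le Ce^{r-r|\omega|}\sup_{|\operatorname{Im}\zeta|\le r}|F(\zeta)|.$$

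Optimize over $r$ if $\beta>1$, and take $r=\rho'/2$ if $\beta=1$. In both cases $|\hat g(\omega)|\le CBe^{-(\rho''|\omega|)^\beta/2}$ for some $\rho''>\rho$. Assumption (K) then gives $\|g\|\le CB$.

For the bound on $T$, put $j=\lceil q\rceil$, $r=|\operatorname{Im}w|$ and $z=\cos(w/2)$. If $r\ge r_0>0$, the claim follows from $|T(w)|\le1+e^{jr}$. Choose $r_0\le1$ so small that $r<r_0$ implies $|\operatorname{Im}z|\le r$ and $|z|^{2j}\le\sqrt2$. For $r<r_0$ there are two cases.

- If $|\operatorname{Im}z|\le|z|\sin(\pi/8j)$, then $|\arg z^{2j}|\le\pi/4$, and so $|1-z^{2j}|\le1$.
- Otherwise $|z|\le Cr$, and so $|T(w)|\le1+Cr^{2j}\le e^{Cr^q}$. ∎

## D Proofs for Section 5

Let $\lambda_j$ be the eigenvalues of the covariance operator on $L^2(p)$. In the proof of their Theorem 4, Burt et al. [2019] show that exact k-DPP initialization satisfies

$$\mathbb E\,t\le(M+1)N\sum_{j>M}\lambda_j.\tag{11}$$

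### D.1 Proof of Proposition 1

The $\lambda_j$ are the squared singular values of the integral operator with kernel $e^{i\omega\cdot x}$ from $L^2(S)$ to $L^2(p)$. Put $R=C(\log N)^{1/\alpha}$ and $\Omega=C(\log N)^{1/\beta}$, and let $n=\lceil e^2R\Omega\rceil$. For large $C$ we have $n\ge3\log N$.

On $\{|x|\le R,\ |\omega|\le\Omega\}$, replace $e^{i\omega\cdot x}$ by its Taylor polynomial of degree $n$, with error at most $e^{-n}$. Replace it by zero on the complement, which has mass $O(N^{-3})$. This approximation has rank at most $d_n$, so $\sum_{j>d_n}\lambda_j=O(N^{-3})$. Now apply (11) and Lemma 1. ∎

### D.2 Proof of Corollary 1

Rescale each coordinate by its lengthscale, and put $r=\min_ir_i$. Then $\alpha=\beta=q=2$, $a_*=2$ and $\tau^2=1/r$. Direct integration gives $\Phi(y)=\operatorname{arsinh}y+y\sqrt{1+y^2}-y^2$. With $y=\sinh\phi$, the objective in (3) becomes

$$2\phi+2ye^{-\phi}-4y^2/r.$$

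It is stationary when $e^{-\phi}=2y/r$, that is, when $e^{2\phi}=1+r$. At this point the last two terms cancel, so $\kappa(a_*)=\log(1+r)$.

The eigenvalues are proportional to $\prod_iB_i^{j_i}$ for $j_i\ge0$, where $\log(1/B_i)=\operatorname{arcosh}(1+r_i)$ [Burt et al., 2019, Section 3.6]. The number of these products exceeding $N^{-1-\xi}$ is asymptotic to $(1+\xi)^DM_{\rm DPP}$. The remaining ones sum to $N^{-1-\xi+o(1)}$. Apply (11) with $\xi$ small. ∎

### D.3 Proof of Theorem 3

Jitter amounts to adding independent $\mathcal N(0,\varepsilon)$ noise to the inducing variables. The matrix inequalities of Appendix A use only $0\preceq\mathbf Q\preceq\mathbf K$, so they still hold.

*The k-DPP.* Let $w(x)$ be the vector of noiseless interpolation weights. Predicting with these weights shows that jitter increases $v(x)$ by at most $\varepsilon|w(x)|^2$. Given $f(Z\setminus z_j)$, the variance of $f(x)$ is at least $w_j(x)^2$ times that of $f(z_j)$. Equivalently,

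$$w_j(x)^2\le\det\mathbf K_{(Z\setminus z_j)\cup x}\big/\det\mathbf K_Z.$$

Sum over $j$ and over the inputs $x\notin Z$, and average over $Z$ with weights proportional to $\det\mathbf K_Z$. Each subset appears $M(N-M)$ times in the numerator. Since $|w|=1$ on $Z$, jitter increases $\mathbb E\,t$ by at most $\varepsilon MN$, which tends to zero.

*Uniform initialization.* In $\mathcal H\oplus\mathbb R^M$, the vector $(g,-g(Z)/\sqrt\varepsilon)$ is orthogonal to the representers $(k(\cdot,z_j),\sqrt\varepsilon e_j)$ of the inducing variables. So for every nonzero $g\in\mathcal H$,

$$\lambda_{\max}(\mathbf K-\mathbf Q)\ge\frac{\sum_ig(x_i)^2}{\|g\|^2+\varepsilon^{-1}\sum_{z\in Z}g(z)^2}.\tag{12}$$

If $\beta\le1$, fix any $q>\max\{\alpha,1\}$. Then $S(\omega)\ge c\exp(-|\omega|^{q/(q-1)})$, so the first case of Lemma 6 remains valid with this $q$ and small $\gamma$. For every $\beta$, put $u_*=(1-\xi)R_N$, $\nu=\lfloor c_0u_*^q\rfloor$ and

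$$g(x)=\varphi(x-u_*e_1)\,T(\pi x\cdot e_1/u_*)^\nu.$$

For small $c_0$, Lemma 6 gives $\|g\|\le C$. Also $g\ge1/2$ within distance $1/\nu$ of $u_*e_1$, so the numerator of (12) diverges in probability. It remains to show that $g^2\le N^{-A-1}$ on $Z$.

If $M\le N^\delta$, then w.h.p. $|z|/u_*\le\delta^{1/\alpha}(1+\xi)/(1-\xi)$ for all $z\in Z$. There are two cases.

- If $q>\alpha$, take $\delta=1-\eta$ and $\xi$ small. Then the values of $T$ on $Z$ lie in $[0,1-c]$, and $\nu/\log N\to\infty$.
- If $q=\alpha$, then $\nu\asymp\log N$. Taking $\delta$ small makes the values of $T$ on $Z$ smaller than any prescribed constant.

In both cases $g^2\le N^{-A-1}$ on $Z$, so the right side of (12) diverges. ∎
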